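# The Statistical Cost of Depth in Convolutional Networks with CP Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2020) measure a convolutional layer by its CP rank and by its *tensorization factor*, a Fourier-domain bound on its operator norm. We ask what depth costs when these measurements are as favorable as possible. For fully connected layers of rank one it costs nothing. We show that convolutions behave very differently.

Consider ReLU networks with $n$ CP layers, kernels with $k$ taps, and tensorization factors (as defined in the proofs of Li et al.) whose product is one. For all kernels of size at least $5\times5$, the worst-case Rademacher complexity on $m\ge nk$ examples is $\sqrt{nk/m}$, up to a factor $n^{o(1)}$. The upper bound applies to the uncompressed network and does not depend on the ranks, the numbers of channels or the image size. The lower bound already holds with one channel and rank one. It uses three explicit filters and images built from sets without three-term arithmetic progressions. We also prove a polynomial lower bound in the depth for $3\times3$ kernels.

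## 1 Introduction

Deep networks often predict well with far fewer examples than weights. One explanation is that trained layers have low rank, so that the network is much smaller than it appears.

Li et al. (2020) develop this explanation for convolutional networks (CNNs). Their *CP layer* (CPL) stores a kernel as a sum of rank-one tensors. The *tensor noise bound* controls the error made by dropping small components, and the *tensorization factor* controls how later layers amplify that error. Their bound for the pruned network charges each layer $\hat R(s+o+k+1)$, where $\hat R$ is the retained rank and $s,o$ are the numbers of input and output channels.

Even a perfectly compressed layer is therefore charged at least $k$, and the total grows linearly with depth. There is reason to suspect that this growth is an artifact of counting parameters. A bias-free fully connected ReLU network whose first layer has rank one computes $\alpha\max(a^\top x,0)+\beta\max(-a^\top x,0)$, however deep it is. Golowich et al. (2018) turn an approximate version of this collapse into depth-independent bounds. So we ask:

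*Once ranks and tensorization factors are controlled, does a convolutional network still pay for its depth?*

We show that it does, even in the following extreme case.

**Definition 1.1 (Unit network).** A *unit network* is a bias-free ReLU CNN with one channel in every layer, in which each filter has coefficients summing to $1$ and frequency response of modulus at most $1$ everywhere.

*Remark.* Each layer of a unit network is a CPL with one component, tensorization factor $1$ and tensor noise $0$. The whole network is $1$-Lipschitz.

**Summary of Contributions**

1. **Rank one does not make depth free.** Unit networks with $n$ layers of $5\times5$ filters shatter $\lfloor n/2\rfloor$ images of norm at most one, with margin $e^{-O(\sqrt{\log n})}$. With $k$ taps they shatter $nk$ images, up to logarithmic factors.
2. **A matching upper bound.** The complexity of CP networks of any rank and width has the same order, up to $n^{o(1)}$. The exponent $1/2$ of the depth persists when the tensorization factor is replaced by a smaller norm that requires no decomposition.
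3. **Other kernel sizes.** For $3\times3$ kernels, unit networks have complexity at least $n^{1/3-o(1)}/\sqrt m$, and our bound for the smaller norm has the optimal exponent. For filters of logarithmic length, the upper and lower bounds differ by a factor $O(\log^2 n)$.

## 2 Related Works

**Norm-based upper bounds.** For fully connected networks with a bounded product of Frobenius norms, Golowich et al. (2018) prove the rate $\sqrt{n/m}$. They also prove a depth-independent rate $\tilde O(m^{-1/4})$ when the product of operator norms is bounded below. Sellke (2024) refines their analysis, and Shamir (2026) gives a width-free bound under joint operator and Frobenius constraints. Applied to the matrix of a convolution, these Frobenius norms grow with the image size.

Among bounds designed for CNNs, that of Long and Sedghi (2020) counts parameters. Those of Ledent et al. (2021) and Graf et al. (2022) use $(2,1)$-type norms, which can grow with the number of channels even at rank one. Galanti et al. (2023) obtain a channel-free bound containing $\prod_\ell\sqrt k\,\|\mathcal M^{(\ell)}\|_F$. Our product of Fourier–Frobenius norms is never larger and can be smaller by $k^{n/2}$. Their data factor involves only one pixel, so neither bound dominates in every regime.

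**Lower bounds.** The lower bounds of Bartlett et al. (2017) and Golowich et al. (2018) do not grow with depth once the product of norms is fixed. Those of Vardi et al. (2022) and Behboodi and Cesa (2024) concern one hidden layer. The VC lower bounds of Bartlett et al. (2019) grow with depth, but impose no norm constraint. We know of no earlier depth-dependent lower bound under a constraint on tensorization factors.

**Comparison with Li et al. (2020).** Their theorem concerns the pruned network; Suzuki et al. (2020) study how to transfer compression bounds to the original one. Our upper bound needs no pruning. It removes $\hat R$, $s$ and $o$, in exchange for the usual ratio of a product of norms to the margin. Our lower bound shows that the remaining term $nk$ is essentially necessary.

**Origins of the techniques.** Peeling layers inside an exponential moment is due to Golowich et al. (2018). Passing to a vertex of a polytope is the Carathéodory step familiar from representer theorems; see Nakhleh and Nowak (2026) for a recent such theorem. Using the sets of Behrend (1946) to exclude unintended coincidences goes back to Ruzsa and Szemerédi (1978). Our construction for long filters adapts pulse compression from radar, with an estimate in the style of Salem and Zygmund (1954).

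## 3 Notations and Preliminaries

We write $\sigma(u)=\max(u,0)$ and $u_-=\sigma(-u)$. The letters $c,C$ denote positive absolute constants.

**Convolutions.** Images are indexed by $\mathbb Z_H\times\mathbb Z_W$. Convolutions are circular with stride one, as in the Fourier analysis of Li et al. A kernel $\mathcal M$ consists of matrices $\mathcal M_{a,b}\in\mathbb R^{o\times s}$, with $(a,b)$ in a $k_x\times k_y$ window. We assume $k_x\le H$ and $k_y\le W$, and put $k=k_xk_y$. The action and the *symbol* of $\mathcal M$ are
$$(\mathcal M*X)(p,q)=\sum_{a,b}\mathcal M_{a,b}X(p+a,q+b),\qquad \hat{\mathcal M}(\omega,\theta)=\sum_{a,b}\mathcal M_{a,b}e^{i(a\omega+b\theta)}.$$
Moving the window only translates the output. Maxima over $\xi=(\omega,\theta)$ run over the $HW$ discrete frequencies. The operator norm of the layer is $\|\mathcal M\|=\max_\xi\|\hat{\mathcal M}(\xi)\|$ (Sedghi et al., 2019).

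**CP layers.** A CPL has symbol $\sum_r\lambda_r\hat C_r(\xi)\,b_ra_r^\top$, where $a_r,b_r$ are unit vectors and the $C_r$ are scalar filters.

**Networks.** A network of depth $n\ge2$ computes $Y^{(1)}=\mathcal M^{(1)}*X$ and $Y^{(\ell)}=\mathcal M^{(\ell)}*\sigma(Y^{(\ell-1)})$. If it has one output channel, its score is the global average pooling
$$f(X)=(HW)^{-1/2}\sum_{p,q}\sigma(Y^{(n)})(p,q),$$
normalized to be $1$-Lipschitz in $Y^{(n)}$.

**Complexity.** The Rademacher complexity of a class on $X_1,\dots,X_m$ is $\mathbb E\sup_f\frac1m\sum_i\epsilon_if(X_i)$, with independent uniform signs $\epsilon_i$. A class *shatters $D$ images with margin $\gamma$* if there are a threshold $\mu$ and images with $\|X_j\|_F\le1$ such that, for every $y\in\{\pm1\}^D$, some $f$ satisfies $y_j(f(X_j)-\mu)\ge\gamma$ for all $j$.

The margin loss $L_\gamma$ is the probability that the true class fails to beat all other classes by more than $\gamma$. Its empirical version is $\hat L_\gamma$.

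## 4 CNNs with CPL: Depth and Generalization

### 4.1 Measuring a CP Layer: Layer-wise Properties

Li et al. give two inequivalent definitions of the tensorization factor, and we treat both. We absorb their normalization $\sqrt{HW}$ into the symbol and keep all components.

**Definition 4.1** [tensorization factors]. For a CPL, let
$$t=\max_\xi\sum_r|\lambda_r||\hat C_r(\xi)|,\qquad t_+=\sum_r|\lambda_r|\max_\xi|\hat C_r(\xi)|.$$

*Remark.* The first is their Definition 4.2. The second is their Definition D.1, which their proofs use. Clearly $t\le t_+$.

**Definition 4.2** [Fourier–Frobenius norms]. For any kernel, let
$$\phi(\mathcal M)=\max_\xi\|\hat{\mathcal M}(\xi)\|_F,\qquad \phi_+(\mathcal M)=\Big(\sum_{i,j}\max_\xi|\hat{\mathcal M}_{ij}(\xi)|^2\Big)^{1/2}.$$

*Remark.* Both are norms, computable by fast Fourier transforms. On a single CP component both equal $|\lambda|\max_\xi|\hat C(\xi)|$. Parseval's identity, the triangle inequality and Cauchy–Schwarz therefore give
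$$\max(\|\mathcal M\|,\|\mathcal M\|_F)\le\phi\le\min(t,\phi_+),\qquad \phi_+\le\min(t_+,\sqrt k\|\mathcal M\|_F).\tag{1}$$

For $\nu\in\{t,t_+,\phi,\phi_+\}$, consider all depth-$n$ networks with one output channel, arbitrary hidden widths and ranks, and $\prod_\ell\nu(\mathcal M^{(\ell)})\le1$. Let $\mathfrak R_\nu$ be the supremum of their Rademacher complexity over all input shapes and all $m$ inputs of Frobenius norm at most one. Define $\mathfrak R_{\rm unit}$ in the same way for unit networks. Then
$$\mathfrak R_{\rm unit}\le\mathfrak R_{t_+}\le\mathfrak R_t\le\mathfrak R_\phi,\qquad \mathfrak R_{t_+}\le\mathfrak R_{\phi_+}.$$

### 4.2 Removing Channels Without Error

In place of pruning, we use an exact convex decomposition. Put $Q=2$ for $\nu\in\{t_+,\phi_+\}$, and $Q=4k$ for $\nu\in\{t,\phi\}$.

**Lemma 4.3.** Let $\nu\in\{\phi,\phi_+\}$ and $\nu(\mathcal M),\nu(\mathcal M')\le1$. The map $X\mapsto\mathcal M*\sigma(\mathcal M'*X)$ is a convex combination of maps of the same form that satisfy the same constraints and have at most $Q$ hidden channels.

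### 4.3 Generalization Guarantee and Its Tightness

**Theorem 4.4 (Main Theorem).** Let $n\ge2$.

(a) For all kernel sizes and all $m$,
$$\mathfrak R_{t_+}\le\mathfrak R_{\phi_+}\le C\sqrt{\frac{nk\log n}{m}},\qquad \mathfrak R_t\le\mathfrak R_\phi\le C\sqrt{\frac{nk^3\log n}{m}}.$$

(b) If $k_x,k_y\ge5$, unit networks shatter at least $c\,nk/\log^2n$ images with margin $e^{-C\sqrt{\log n}}$. Moreover, for $m\ge nk$,
$$\mathfrak R_{\rm unit}\ge e^{-C\sqrt{\log n}}\sqrt{\frac{nk}{m}}.$$

*Remark.* Under the conditions of (b), $\mathfrak R_{t_+}=n^{\pm o(1)}\sqrt{nk/m}$, uniformly in $k$. For a fixed kernel size of at least $5\times5$, all five complexities equal $n^{1/2\pm o(1)}/\sqrt m$.

**Corollary 4.5.** Suppose $\|X\|_F\le1$ almost surely. Fix $\nu$, numbers $P,\gamma>0$, and a $1$-Lipschitz map from the $o$-channel tensor $Y^{(n)}$ to class scores. With probability at least $1-\delta$ over $m$ independent examples, every network with $\prod_\ell\nu(\mathcal M^{(\ell)})\le P$ satisfies
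$$L_0\le\hat L_\gamma+\frac{CP}{\gamma}\sqrt{\frac{(nQ+o)Qk\log n}{m}}+\sqrt{\frac{\log(1/\delta)}{2m}}.$$

**Analysis of the bounds.** With $t_+$ fixed, unlimited rank and width raise the worst-case complexity by at most $n^{o(1)}$ over that of a single channel. Depth and kernel size determine its order. The lower bound is also more than a limitation of Rademacher analysis: by Lemma C.1, shattering gives lower bounds for every margin bound that holds uniformly over the class, and for every learning algorithm.

**Proof sketch of Theorem 4.4.** For (a), we peel the layers from the output. Lemma 4.3 leaves $Q$ channels at each step, so a union bound over the remaining kernel costs $O(Q^2k\log n)$ in the exponent.

For (b), the key filter is
$$\frac18\begin{pmatrix}1&-2&2&-2&1\\-2&0&4&0&-2\\1&2&2&2&1\end{pmatrix}.$$
It is a contraction, yet it transports three superimposed patterns without loss, at velocities $1$, $0$ and $-1$. We take three copies of a dense progression-free set and subtract them from a positive background. The ReLU acts only where all three copies overlap, and this happens only when they are exactly aligned.

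Each input reaches alignment at its own time. The network can stop at that time or jump over it. Stopping permanently raises the average of that image and does not affect the label of any other. Complete proofs are in Appendices B and C.

## 5 Other Kernel Sizes and Margins

**Theorem 5.1.**

(a) *Long filters.* If $\max(k_x,k_y)\ge C\log n$, unit networks shatter at least $c\,nk/\log n$ images with margin $c/\log n$. For $m\ge nk$, $\mathfrak R_{\rm unit}\ge c(\log n)^{-3/2}\sqrt{nk/m}$. One-dimensional filters are included.

(b) *Constant margin.* If $k_x,k_y\ge5$, unit networks shatter $\lfloor\log_{16}n\rfloor$ images with margin $1/1200$. Hence $\sup_n\mathfrak R_{\rm unit}\ge1/2400$ for every $m$.

(c) *$3\times3$ kernels.* For $m\ge n\ge C$,
$$\mathfrak R_\phi\ge e^{-C\sqrt{\log n}}\frac{n^{1/2}}{\sqrt m},\qquad \mathfrak R_{\rm unit}\ge e^{-C\sqrt{\log n}}\frac{n^{1/3}}{\sqrt m}.$$

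*Remark.* By (b), ranks and tensorization factors alone give no rate of uniform convergence. By (c), depth has a polynomial cost at the kernel size of the VGG networks studied by Li et al.

## 6 Conclusion and Discussion

We determined the worst-case cost of depth for CP networks with kernels of size at least $5\times5$, up to a subpolynomial factor. The collapse of rank-one fully connected networks has no counterpart for these layers.

Three gaps remain:

- For $3\times3$ kernels with bounded tensorization factors, we only place the exponent of the depth in $[1/3,1/2]$.
- For the smaller factor $t$, the dependence on kernel size lies between $k^{1/2}$ and $k^{3/2}$.
- For fixed kernels, we do not know whether the loss $e^{-C\sqrt{\log n}}$ is necessary.

Our lower bounds use specially constructed images whose size grows with the depth. They make no claim about natural data.

# Supplementary Material

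- Appendix A: standard facts
- Appendix B: the upper bounds
- Appendix C: lower bounds for $5\times5$ and longer filters
- Appendix D: lower bounds for $3\times3$ filters

## A Common Facts

**Fact A.1** (Behrend, 1946). For $n\ge2$ there is a set $A\subset\mathbb Z_n$ of density $\rho\ge e^{-C\sqrt{\log n}}$ in which $a+a'=2a''$ forces $a=a'=a''$. (Take a progression-free set of integers in $[0,n/2)$.)

**Fact A.2.** Let $g$ be a standard Gaussian vector, $T$ a bounded set and $\lambda>0$.

1. $\mathbb E\exp(\lambda\sup_{Y\in T}\langle g,\sigma(Y)\rangle)\le\mathbb E\exp(\lambda\sup_{Y\in T}\langle g,Y\rangle)$. This is inequality (4.20) of Ledoux and Talagrand (1991), applied conditionally on the moduli of the entries of $g$.
2. If $Z$ is a $B$-Lipschitz function of $g$, then $\log\mathbb Ee^{\lambda Z}\le\lambda\mathbb EZ+\lambda^2B^2/2$. This is Gaussian concentration.
3. If $Y=(Y_1,\dots,Y_m)$ and each $h_i$ is real-valued and $L$-Lipschitz, then $\mathbb E\sup_T\sum_i\epsilon_ih_i(Y_i)\le\sqrt{\pi/2}\,L\,\mathbb E\sup_T\langle g,Y\rangle$. This follows by comparing signs with Gaussians and applying the Sudakov–Fernique inequality.

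**Fact A.3.** For $0<\eta<1$, the unit ball $\mathcal B$ of a $d$-dimensional normed space contains an $\eta$-net $\mathcal N$ of size at most $(3/\eta)^d$. Every linear functional $F$ satisfies $\sup_{\mathcal B}F\le(1-\eta)^{-1}\max_{\mathcal N}F$.

## B Complete Proofs of the Upper Bounds

*Proof (of Lemma 4.3).* Let $\mathcal M_j$ be the column of $\mathcal M$ for hidden channel $j$, and let $\mathcal M'_j$ be the corresponding row of $\mathcal M'$. Discard the channels with $\mathcal M_j=0$, which increases neither norm.

Given weights $w_j\ge0$, multiply both $\mathcal M_j$ and $\mathcal M'_j$ by $\sqrt{w_j}$. By homogeneity, the resulting map is
$$X\mapsto\sum_jw_j\,\mathcal M_j*\sigma(\mathcal M'_j*X),$$
which is linear in $w$.

For $\nu=\phi_+$, put $U_j=\phi_+(\mathcal M_j)^2$ and $V_j=\phi_+(\mathcal M'_j)^2$. For $\nu=\phi$, let $U_j$ and $V_j$ be the functions $\|\hat{\mathcal M}_j(\xi)\|^2$ and $\|\hat{\mathcal M}'_j(\xi)\|^2$. Since the kernels are real, these functions lie in a space of cosine polynomials of dimension
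$$\tfrac12\big((2k_x-1)(2k_y-1)+1\big)\le2k.$$

In both cases the two kernel norms are constant on
$$\mathcal P=\Big\{w\ge0:\ \sum_jw_jU_j=\sum_jU_j,\quad \sum_jw_jV_j=\sum_jV_j\Big\}.$$
This polyhedron is bounded, because each $U_j$ is nonnegative and nonzero. It is cut out of the nonnegative orthant by at most $Q$ linear equations, so each vertex has at most $Q$ nonzero coordinates. The all-ones vector lies in $\mathcal P$ and is therefore a convex combination of vertices. ∎

Fix inputs with $\sum_i\|X_i\|_F^2\le B^2$, and fix $\nu\in\{\phi,\phi_+\}$. Let $T_\ell(o)$ be the set of arrays $(Y^{(\ell)}(X_i))_{i\le m}$ produced by depth-$\ell$ networks with $o$ output channels, arbitrary hidden widths, and $\nu\le1$ in each layer. By (1), these arrays have norm at most $B$.

**Lemma B.1.** $\mathbb E\sup_{Y\in T_n(o)}\langle g,Y\rangle\le7B\sqrt{(nQ+o)Qk\log(3n)}$.

*Proof.* Put $\eta=1/n$ and
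$$\Psi_\ell(o,\lambda)=\log\mathbb E\exp\Big(\lambda\sup_{Y\in T_\ell(o)}\langle g,Y\rangle\Big).$$

**Peeling one layer.** Let $\ell\ge2$ and $\lambda'=\lambda/(1-\eta)$. Let $\mathcal N$ be the net of Fact A.3 for the $\nu$-ball of kernels with $Q$ inputs and $o$ outputs. A linear functional has the same supremum on a set as on its convex hull. Lemma 4.3, with zero channels added if needed, thus gives
$$e^{\Psi_\ell(o,\lambda)}\le\sum_{\mathcal M\in\mathcal N}\mathbb E\exp\Big(\lambda'\sup_{Y\in T_{\ell-1}(Q)}\langle g,\mathcal M*\sigma(Y)\rangle\Big).$$

Fix $\mathcal M$, and let $K$ be its action on arrays. By (1), $\|K\|\le1$. The summand equals $\mathbb E\Phi(K^\top g)$, where
$$\Phi(v)=\exp\big(\lambda'\sup_Y\langle v,\sigma(Y)\rangle\big)$$
is convex. For an independent standard Gaussian $g'$, the vector $K^\top g+(I-K^\top K)^{1/2}g'$ is standard Gaussian. Jensen's inequality therefore gives $\mathbb E\Phi(K^\top g)\le\mathbb E\Phi(g')$. Fact A.2(1) now removes $\sigma$, so
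$$\Psi_\ell(o,\lambda)\le oQk\log(3n)+\Psi_{\ell-1}(Q,\lambda').\tag{2}$$

**The first layer.** The variable $Z=\sup_{Y\in T_1(Q)}\langle g,Y\rangle$ is $B$-Lipschitz in $g$. Write $\sum_i\langle g_i,\mathcal M*X_i\rangle=\langle\Gamma,\mathcal M\rangle$, where
$$\Gamma_{a,b}=\sum_{i,p,q}g_i(p,q)X_i(p+a,q+b)^\top.$$
Then $\mathbb E\|\Gamma\|_F^2\le QkB^2$. Since $\|\mathcal M\|_F\le1$ by (1), we get $\mathbb EZ\le B\sqrt{Qk}$.

**Combining.** Iterate (2), using $(1-1/n)^{-(n-1)}\le e$, and apply Fact A.2(2) to $Z$. With $\Lambda=(nQ+o)Qk\log(3n)$, Jensen's inequality gives
$$\lambda\,\mathbb E\sup_{T_n(o)}\langle g,Y\rangle\le\Lambda+e\lambda B\sqrt{Qk}+e^2\lambda^2B^2/2.$$
Take $\lambda=\sqrt{2\Lambda}/(eB)$. Since $Qk\le\Lambda$, the expectation is at most $e(1+\sqrt2)B\sqrt\Lambda\le7B\sqrt\Lambda$. ∎

*Proof (of Theorem 4.4(a) and Corollary 4.5).* By (1), it suffices to treat $\phi$ and $\phi_+$. By homogeneity, a network with product of norms at most $P$ has its output array in $P\cdot T_n(o)$. Lemma B.1 with $B=\sqrt m$ and $o=1$, together with Fact A.2(3), proves Theorem 4.4(a).

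For the corollary, apply the same argument to the ramp loss of the multiclass margin. This loss takes values in $[0,1]$, lies between the losses defining $L_0$ and $L_\gamma$, and is $\sqrt2/\gamma$-Lipschitz in the scores. With probability at least $1-\delta$, its mean exceeds its empirical mean by at most twice the expected Rademacher complexity plus $\sqrt{\log(1/\delta)/(2m)}$, uniformly over the class (Mohri et al., 2018, Theorem 3.3). ∎

## C Complete Proofs of the Lower Bounds

### C.1 Two reductions

**Lemma C.1.** Suppose a class shatters $D$ images with margin $\gamma$ and threshold $\mu$.

1. For $m\ge D$, its Rademacher complexity on some sample is at least $\frac\gamma2\sqrt{D/m}$.
2. For $m\ge D$ and class scores $(f,\mu)$, some distribution has $\mathbb E\sup_f(L_0-\hat L_{\gamma/2})\ge\frac14\sqrt{D/m}$.
3. For $m\le D/2$, every learner has expected error at least $1/4$ on some distribution that the class separates with margin $\gamma$.

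*Proof.* Draw $m$ of the images uniformly and independently, with independent uniform signs as labels. Let $S_j$ be the sum of the signs attached to image $j$, and put $v=m/D\ge1$. Then $\mathbb ES_j^2=v$ and $\mathbb ES_j^4\le v+3v^2\le4v^2$. Hölder's inequality gives $\mathbb E|S_j|\ge\sqrt v/2$.

Choose $f$ to realize the signs of the $S_j$. Then $\sum_i\epsilon_i(f(X_i)-\mu)\ge\gamma\sum_j|S_j|$, which proves (1) after averaging. For the same $f$ we have $L_0=\frac12$ and $\hat L_{\gamma/2}=\frac12-\frac1{2m}\sum_j|S_j|$, which proves (2).

For (3), label the $D$ images by a uniformly random $y$. At least half of them are unseen, and each unseen image is misclassified with probability $1/2$. ∎

From now on, images are periodic functions on $\mathbb Z^2$. We take $H,W$ to be multiples of the periods, large enough to contain the kernel, and write $\operatorname{avg}$ for the average over pixels. Shorter networks are padded with identity layers.

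If $|x|\le5$, the input $x/(5\sqrt{HW})$ has norm at most one. Its score is one fifth of the average of the last activation of $x$. Hence **a gap $\Delta$ between the final averages for the two labels gives margin $\Delta/10$.**

For a unit network with filters $F^{(\ell)}$, let $X_0=x$ and $X_\ell=\sigma(F^{(\ell)}*X_{\ell-1})$, and put $r_\ell=(F^{(\ell)}*X_{\ell-1})_-\ge0$. The filters preserve averages, so
$$\operatorname{avg}X_n=\operatorname{avg}x+\sum_\ell\operatorname{avg}r_\ell.\tag{3}$$
Call $Z_\ell=F^{(\ell)}*\cdots*F^{(1)}*x$, for $\ell\ge1$, the *linear trajectory*.

**Lemma C.2.** If the linear trajectory is nonnegative, then $\operatorname{avg}X_n=\operatorname{avg}x$. Otherwise $\operatorname{avg}X_n\ge\operatorname{avg}x+\operatorname{avg}(Z_-)$, where $Z$ is its first member with a negative entry.

*Proof.* The pre-activations agree with the linear trajectory up to and including $Z$. Apply (3). ∎

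### C.2 Filters of size $5\times5$

For $d\in\{0,1,2\}$, define a real filter $G_d$ by
$$\hat G_d(\omega,\theta)=\sin^2\theta+\cos^2\theta\cos d\omega+i\cos\theta\sin d\omega.$$
It fits in a $5\times5$ window. The filter $G_0$ is the identity, and $G_1$ is displayed in Section 4.3.

With $u=1-\cos d\omega$,
$$|\hat G_d|^2=(1-u\cos^2\theta)^2+(2u-u^2)\cos^2\theta=1-u^2\sin^2\theta\cos^2\theta\le1.$$
Also $\hat G_d(0,0)=1$, so $G_d$ is allowed in a unit network. Finally,
$$\hat G_d(\omega,0)=e^{id\omega},\qquad \hat G_d(\omega,\pm\pi/2)=1,\qquad \hat G_d(\omega,\pi)=e^{-id\omega}.\tag{4}$$

**Proposition C.3.** Unit networks with $5\times5$ filters shatter $\lfloor n/2\rfloor$ images with margin $\rho/600$, where $\rho$ is the density in Fact A.1.

*Proof.* Let $h$ be the indicator of $3A\subset\mathbb Z_{3n}$. For $\tau\in\mathbb Z$, set
$$x_\tau(p,q)=1-\tfrac25\big[h(p+\tau)+\cos(\pi q/2)\,h(p)+(-1)^qh(p-\tau)\big].$$
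These images are bounded by $5$ and have a common average. By (4), $G_d*x_\tau=x_{\tau+d}$.

If $x_\tau(p,q)<0$, the bracket exceeds $2$, so $p-\tau$, $p$ and $p+\tau$ all lie in $3A$. By Fact A.1 this forces $\tau\equiv0\pmod{3n}$. Hence $x_\tau\ge0$ for $0<|\tau|\le n$. On the other hand, $x_0=-1/5$ when $p\in3A$ and $4\mid q$, so $\operatorname{avg}(x_0)_-\ge\rho/60$.

Take the inputs $x_{-(2j-1)}$ for $1\le j\le\lfloor n/2\rfloor$. Given $y$, let layers $2j-1$ and $2j$ be
$$(G_1,G_1)\ \text{ if }y_j=1,\qquad (G_2,G_0)\ \text{ if }y_j=-1.$$
The partial sums of the steps $d$ lie in $[0,n]$, and they include $2j-1$ exactly when $y_j=1$. So the linear trajectory of input $j$ contains $x_0$ exactly when $y_j=1$, and all its other members are nonnegative. Lemma C.2 gives the gap $\rho/60$. ∎

*Proof (of Theorem 5.1(b)).* We encode the labels in the digits of one shift, as in the classical proof that sinusoids have infinite VC dimension. Let $D=\lfloor\log_{16}n\rfloor$ and $P_j=16^j$. Let $h_j$ be the indicator of the even $p$ with $p\bmod P_j<P_j/4$. For $1\le j\le D$, put
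$$x^j_\tau(p,q)=1-\tfrac23\big[h_j(p+\tau)+\cos(\pi q/2)\,h_j(p)\big].$$
All these images have average $11/12$. They satisfy $G_d*x^j_\tau=x^j_{\tau+d}$, and they are nonnegative for odd $\tau$.

Take the inputs $x^j_{-1}$. Given $y$, let $\tau^*=\sum_{i:y_i=-1}P_i/2$. Apply $G_2$ exactly $\tau^*/2$ times and then $G_1$ once. This uses at most $n$ layers, and the only even time visited is $\tau^*$.

If $y_j=-1$, then $\tau^*\bmod P_j\in[P_j/2,\,P_j/2+P_j/30]$. The two copies of $h_j$ are then disjoint, so $x^j_{\tau^*}\ge0$.

If $y_j=1$, then $\tau^*\bmod P_j\in[0,P_j/30]$. The copies overlap on a set of density at least $1/10$, so $\operatorname{avg}(x^j_{\tau^*})_-\ge\frac13\cdot\frac14\cdot\frac1{10}$.

Lemma C.2 gives margin $1/1200$. Lemma C.1 with $D=m$ gives the last claim. ∎

### C.3 Long filters

*Proof (of Theorem 5.1(a)).* Let $J=\lceil C_0\log n\rceil$, with $C_0$ a large constant. By symmetry, assume $k_x\ge8J$.

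**Codes.** There are $v_0,\dots,v_n\in\{\pm1\}^J$ such that
$$\sup_\omega\Big|\sum_{j=0}^{J-1}v_{\ell j}v_{\ell'j}e^{ij\omega}\Big|\le J/4\qquad(\ell\ne\ell').\tag{5}$$
Indeed, each sum is $J^2/2$-Lipschitz in $\omega$. It therefore suffices that its real and imaginary parts have modulus at most $J/8$ at $26J$ equally spaced points. For independent uniform signs, Hoeffding's inequality bounds the probability of any failure by $104J(n+1)^2e^{-J/128}<1$.

**Filters.** Let $H_0=\lceil k_x/2\rceil$ and $W_0=\lceil k_y/2\rceil$. Put $\mathcal F_N(\omega)=|N^{-1}\sum_{j=0}^{N-1}e^{ij\omega}|^2$. The $N$ translates of $\mathcal F_N$ by multiples of $2\pi/N$ are nonnegative and sum to one, and each equals one at its own centre.

For an even function $\kappa:\mathbb Z_{H_0}\times\mathbb Z_{W_0}\to\{\pm1\}$ with $\kappa(0,0)=1$, consider
$$\sum_{a,b}\kappa(a,b)\,\mathcal F_{H_0}(\omega-2\pi a/H_0)\,\mathcal F_{W_0}(\theta-2\pi b/W_0).$$
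This is the symbol of a real filter that fits in the window and is allowed in a unit network. It multiplies frequency $(a,b)$ by $\kappa(a,b)$.

**Images.** A *band* is a set $\beta=\{(a+j,b):0\le j<J\}$. Choose $W_0\lfloor(H_0-1)/(2J)\rfloor\ge k/(32J)$ disjoint bands whose first coordinates lie in $[1,(H_0-1)/2]$. The bands and their negatives are then disjoint and avoid zero, so a filter can apply arbitrary signs on every band.

For $\zeta\in\{\pm1\}^J$, let
$$x_{\beta,\zeta}(p,q)=1-\frac4J\sum_{j=0}^{J-1}\zeta_j\cos\Big(2\pi\Big(\frac{(a+j)p}{H_0}+\frac{bq}{W_0}\Big)\Big).$$
This image has average $1$ and is bounded by $5$. By (5), it is nonnegative when $\zeta$ is a coordinatewise product $v_\ell v_{\ell'}$ with $\ell\ne\ell'$.

Now let $\zeta=\mathbf 1$. Consider the pixels for which $ap/H_0+bq/W_0$ is within $1/12$ of an integer and $p/H_0$ is within $1/(12J)$ of an integer. There every cosine is at least $1/2$, so $x_{\beta,\mathbf 1}\le-1$.

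These pixels have density at least $1/(144J)$. To see this, sort all pixels into $12\times12J$ boxes according to the two quantities modulo one, and subtract a fixed member from the fullest box. Hence $\operatorname{avg}(x_{\beta,\mathbf 1})_-\ge1/(144J)$.

**Shattering.** For each $1\le\ell\le n$ and each band $\beta$, take the input $x_{\beta,v_\ell v_0}$. Given labels, choose the filters so that the product of the first $\ell$ multipliers on $\beta$ is $v_\ell v_0$ if $y_{\ell,\beta}=1$, and $\mathbf 1$ otherwise.

After layer $\ell'$, the linear trajectory of input $(\ell,\beta)$ has sign vector $v_\ell v_{\ell'}$ if $y_{\ell',\beta}=1$, and $v_\ell v_0$ otherwise. It is therefore nonnegative unless $\ell'=\ell$ and $y_{\ell,\beta}=1$, in which case it equals $x_{\beta,\mathbf 1}$.

By Lemma C.2, between $nk/(32J)$ and $nk$ images are shattered with margin $1/(1440J)$. Lemma C.1 completes the proof. ∎

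*Proof (of Theorem 4.4(b)).* If $\max(k_x,k_y)\ge8J$, use Theorem 5.1(a). Otherwise $k<64J^2$, so $\lfloor n/2\rfloor\ge c\,nk/\log^2n$, and we use Proposition C.3 and Lemma C.1. Powers of $\log n$ are absorbed into $e^{-C\sqrt{\log n}}$. ∎

## D Kernels of Size $3\times3$

This appendix proves the two inequalities of Theorem 5.1(c).

### D.1 The Fourier–Frobenius norm

For $d\in\{1,2\}$, put $z=e^{id\omega}$. Define real filters of size $(d+1)\times3$ by
$$\hat u_1=\frac{z+1}2+\frac{z-1}2\cos\theta,\qquad \hat u_2=\frac{z-1}{2i}\sin\theta,\qquad u_\pm=\frac{u_1\pm u_2}{\sqrt2}.$$
Expanding gives
$$|\hat u_+|^2+|\hat u_-|^2=1,\qquad \hat u_+^2+\hat u_-^2=z\,\hat G_d.$$
So the column $(u_+,u_-)^\top$ and the row $(u_+,u_-)$ both have $\phi=1$, and their product is a translate of $G_d$.

For the images of Proposition C.3,
$$\sqrt2\,u_\pm*x_\tau=1-\tfrac25\Big[h(p+\tau+d)+(-1)^qh(p-\tau)+\cos\tfrac{\pi q}2\cdot\tfrac{h(p+d)+h(p)}2\pm\sin\tfrac{\pi q}2\cdot\tfrac{h(p+d)-h(p)}2\Big].$$
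Since $h$ is supported on multiples of $3$, we have $h(p)+h(p+d)\le1$. One of the two trigonometric factors vanishes, so the bracket is at most $5/2$. A ReLU placed between the column and the row therefore leaves these values unchanged.

In Proposition C.3, replace each $G_1$ and $G_2$ by this pair of layers. Up to translation, nothing changes until $x_0$ has been reached and rectified. After that the average cannot decrease, because $\hat u_\pm(0,0)=1/\sqrt2$ and $\sigma(u)\ge u$.

Thus depth $n$ suffices to shatter $\lfloor n/4\rfloor$ images with margin $\rho/600$. Lemma C.1 gives the bound on $\mathfrak R_\phi$. ∎

### D.2 Unit networks

Here we transport smooth patterns approximately. We use the two $3\times3$ filters
$$\hat F_1=\cos^2\tfrac\theta2+e^{2i\omega}\sin^2\tfrac\theta2,\qquad \hat F_2=\cos^2\tfrac\omega2+e^{2i\theta}\sin^2\tfrac\omega2.$$
Each symbol is a convex combination of unimodular numbers and equals $1$ at zero.

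**Images.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $(-\frac12,\frac12)$ and equals $1$ on $[-\frac14,\frac14]$. For a positive multiple $L$ of $8$, put
$$h(u)=\sum_{a\in\mathbb Z:\ a\bmod n\in A}\chi(u/L-5a),\qquad \varepsilon=2\|h'''\|_\infty\le CL^{-3}.$$
Choose $L\le C(n/\rho)^{1/3}$ such that $n\varepsilon\le\rho/1400$. For $\tau\in\mathbb Z^2$, define
$$\psi_\tau(p,q)=\sum_{\alpha,\beta\in\{0,1\}}(-1)^{\alpha q+\beta p}\,h(p+q+2\alpha\tau_1+2\beta\tau_2),\qquad x_\tau=1-\psi_\tau/3.$$
Changing $\tau$ translates each summand by an even amount in $p$. So all $x_\tau$ have the same average $\mu$.

**Transport.** Let $e_1,e_2$ be the standard basis of $\mathbb Z^2$, and let $F_i^*$ be the adjoint filter. We claim that
$$\|F_i*\psi_\tau-\psi_{\tau+e_i}\|_\infty\le\varepsilon,\qquad \|F_i^**\psi_{\tau+e_i}-\psi_\tau\|_\infty\le\varepsilon.\tag{6}$$
For $F_1$, the error on a summand with $\alpha=0$ has symbol $(e^{2i\omega}-1)\sin^2\frac\theta2$. On a summand with $\alpha=1$ it has symbol $(1-e^{2i\omega})\cos^2\frac\theta2$. In either case it acts on $h$, up to sign, as one quarter of a second difference followed by a difference of step two. Each of the four errors is thus at most $\frac12\|h'''\|_\infty$. The other cases follow by exchanging coordinates or reversing the shift.

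**Positivity.** We claim that
$$x_\tau\ge0\quad\text{if}\quad|\tau_1-\tau_2|\le2L\ \text{ and }\ L\le\|\tau\|_\infty\le n.\tag{7}$$
At a negative entry, all four values of $h$ are positive. So there are integers $a_{\alpha\beta}$ with residues in $A$ such that
$$|p+q+2\alpha\tau_1+2\beta\tau_2-5La_{\alpha\beta}|<L/2.$$
These inequalities give $5L|a_{10}-a_{01}|<5L$ and $5L|a_{00}+a_{11}-a_{10}-a_{01}|<2L$. Hence $a_{10}=a_{01}$ and $a_{00}+a_{11}=2a_{10}$.

By Fact A.1, $a_{10}\equiv a_{00}\pmod n$. Since $5L|a_{10}-a_{00}|<2n+L<5Ln$, these two integers are equal. It follows that $2\|\tau\|_\infty<L$, a contradiction.

**Alignment.** Write $\langle u,v\rangle=\operatorname{avg}(uv)$, with norm $\|\cdot\|_2$. The function $\psi_0$ equals $4h(p+q)$ when $p$ and $q$ are even, and zero elsewhere. Hence $\psi_0\ge0$, and $\langle\psi_0,x_0\rangle$ is the average of $h-\frac43h^2$ over the even integers.

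Each bump has at least $L/4$ even points where this expression equals $-\frac13$. It has at most $L/4$ other even points, where the expression is at most $\frac3{16}$. A period contains $\rho n$ bumps and $5Ln/2$ even points. Therefore
$$\langle\psi_0,x_0\rangle\le-7\rho/480\le-\rho/70.\tag{8}$$

**The network.** Let $D=\lfloor n/(4L)\rfloor$, and take the inputs $x_{-(2j-1)L(1,1)}$ for $1\le j\le D$. Stage $j$ of the network consists of four runs of $L$ equal layers, in the order
$$F_1,F_2,F_1,F_2\ \text{ if }y_j=1,\qquad F_1,F_1,F_2,F_2\ \text{ if }y_j=-1.$$
View $F_i$ as a step $e_i$. Stage $j$ then crosses the square $[(2j-2)L,2jL]^2$, through its centre if $y_j=1$ and along its boundary otherwise.

Fix input $j$, and let $\tau(\ell)$ be the position after $\ell$ steps, relative to the centre of square $j$.

*Case $y_j=-1$.* By (7), every $x_{\tau(\ell)}$ is nonnegative. The filters and $\sigma$ are contractions, so (6) gives $\|X_\ell-x_{\tau(\ell)}\|_2\le\ell\varepsilon$ by induction. The final average is at most $\mu+\rho/1400$.

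*Case $y_j=1$.* The ReLU may act before exact alignment, so we test against $\psi$. Let $E_\ell=X_\ell-Z_\ell$. Then $E_0=0$ and $E_\ell=F^{(\ell)}*E_{\ell-1}+r_\ell$. Also $\|E_\ell\|_2\le5$, because the input has norm at most $7/3$. By (6) and $|\psi_\tau|\le4$,
$$\langle\psi_{\tau(\ell)},E_\ell\rangle\le\langle\psi_{\tau(\ell-1)},E_{\ell-1}\rangle+5\varepsilon+4\operatorname{avg}r_\ell.\tag{9}$$

Consider the layer where $\tau(\ell)=0$. There $\langle\psi_0,X_\ell\rangle\ge0$, and $\|Z_\ell-x_0\|_2\le n\varepsilon$ by (6). So (8) gives $\langle\psi_0,E_\ell\rangle\ge\rho/70-4n\varepsilon$. Summing (9) yields
$$4\sum_\ell\operatorname{avg}r_\ell\ge\rho/70-9n\varepsilon\ge11\rho/1400.$$
By (3), the final average is at least $\mu+2\rho/1400$.

Thus $D$ images are shattered with margin $\rho/14000$. For $n\ge C$ we have $D\ge n^{2/3}e^{-C\sqrt{\log n}}$, and Lemma C.1 gives the bound on $\mathfrak R_{\rm unit}$. ∎
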